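# How Many Placebo Assignments Replace a Known Design?

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based estimates and standard errors are computed from marginal and joint assignment probabilities. We study the case in which these are unknown and the researcher has only $B$ independent placebo draws from the assignment process, such as simulated lotteries or other years' weather. Throughout, outcomes are bounded and marginal probabilities lie in $[p,1-p]$.

We first show that the number of draws needed for the variance estimator does not grow with the population. For a given partition into clusters, we reproduce the known-design estimator of Klosin and Roth (2026) with error $O((s+h)/\sqrt B)$. Here $s$ is an operator-norm bound on the variance of the Horvitz–Thompson estimator and $h$ is the Herfindahl index of the cluster sizes. The result assumes a fourth-moment bound and a lower bound on the nonzero joint probabilities. It needs no sparsity, distance metric or model for the design, and its rate in $B$ is optimal.

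We then show that the point estimate has a sharp threshold at $B=\log(1/s)/(2\beta(p))$, where $\beta(p)$ is defined by a sequence of convex programs. Above the threshold, a single estimator is first-order equivalent to Horvitz–Thompson under any pattern of dependence. Below it, every estimator has a polynomially slower worst-case rate, even under independent assignment.

## 1 Introduction

Design-based inference treats potential outcomes as fixed and takes all uncertainty from the assignment of treatment. The researcher avoids modeling outcomes, but must know the distribution of assignments. With $K$ potential outcomes, the Horvitz–Thompson estimator uses the $K$ probabilities that each is observed. General variance estimators, including the connected components (CC) estimator of Klosin and Roth (2026), also use the $K^2$ probabilities that two are observed together.

In simple experiments these probabilities have closed forms. In complicated ones they are simulated. The school experiment analyzed by Harshaw, Middleton and Sävje (2026) and by Klosin and Roth uses five million simulated assignments, after which the probabilities are treated as exact.

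Many quasi-experiments have no simulator. A researcher studying rain on election day does not know the joint distribution of rainfall across counties. She has the rainfall maps for a few dozen other years, which she may be willing to regard as further draws from that distribution (Cooperman, 2017). Such *placebo assignments* suffice for a randomization test of a sharp null. It is less clear that they support inference on an average effect when effects are heterogeneous.

This paper asks how many placebo assignments are needed to do as well as a researcher who knows the design. One might expect the number to be large. The variance is an average of $K^2$ terms and is often of order $1/K$, so a small error shared by all terms can overwhelm it. With $B$ draws the sample covariance matrix has rank below $B$. Many pairs that can be observed together will never appear together in the draws.

Our first result is that the variance estimator can nevertheless be recovered from a number of draws that does not depend on $K$. Let $1/s$ be the effective sample size of the design, defined in Section 2. Suppose that outcomes are bounded, that marginal and nonzero joint probabilities are bounded below, and that a fourth-moment condition holds. Proposition 3.1 gives an explicit estimator within $O((s+h)/\sqrt B)$ of its known-design counterpart, where $h$ measures the concentration of the researcher's clusters. In the usual case where $h=O(s)$ and the variance is of order $s$, the relative error is $O(B^{-1/2})$. Proposition 3.2 shows that this rate cannot be improved.

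Our second result is that the marginal probabilities are the bottleneck. With bounded outcomes and marginal probabilities in $[p,1-p]$, Proposition 4.1 establishes a sharp threshold for point estimation at
$$B^*=\frac{\log(1/s)}{2\beta(p)},$$
where $\beta(p)$ is of order $p$ when $p$ is small. With $(1+\epsilon)B^*$ draws, our estimator differs from Horvitz–Thompson by $o_p(\sqrt s)$ in every design with effective sample size $1/s$. With $(1-\epsilon)B^*$ draws, no estimator attains the rate $\sqrt s$ uniformly, even if units are known to be assigned independently. At a given effective sample size, unknown dependence therefore costs no additional draws to first order.

Together, the two results give a confidence interval that matches the known-design interval above the threshold (Corollary 4.1). Like that interval, it relies on a central limit theorem for coverage. Section 5 compares our estimators with the usual plug-in approach. Section 6 treats arbitrarily small joint probabilities, unknown components, and a weighted average effect for which any $B\to\infty$ suffices.

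**Related Literature.** The closest work is Fattorini (2006), who replaces inclusion probabilities by smoothed simulation frequencies. He bounds the bias of the resulting point estimator and shows convergence to the known-design quantities as $B$ grows. Aronow and Samii (2017) use his method under interference. Athey, Imbens and Ji (2026) obtain unbiased weights by replaying an algorithm a random number of times for each unit. Borusyak and Hull (2023) use counterfactual shocks to recenter instruments, and Heng, Shen and Guo (2026) estimate unknown propensity scores from covariates. The imputation estimator of Chattopadhyay and Imbens (2024) and the jackknife of Park and Wager (2026) can be evaluated by simulation. They require, respectively, the marginal probabilities and a spectral gap of the design, and they target other variance bounds. We are not aware of an earlier guarantee for the variance estimator that is free of the population size when the whole design is unknown, or of a sharp threshold for the number of draws.

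Our methods draw on several existing ideas. Polynomial substitutes for inverse propensity scores appear in Lee and Weidner (2021), and polynomial methods are central to estimating the unseen (Wu and Yang, 2019). In panel models, bounds on average effects can shrink exponentially in the number of periods (Chernozhukov et al., 2013). Our lower bound uses the duality between two-point testing and bias–variance tradeoffs in Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Kong and Valiant (2017) show that functionals of a covariance matrix can be learned when the matrix cannot. Estimating the matrix itself by thresholding, as in Bickel and Levina (2008), would call for sparsity and $B\gg\log K$.

## 2 Set-up

We use the framework of Klosin and Roth (2026). There are $K$ items with fixed attributes $Y_k$, and the target is $\tau=K^{-1}\sum_kY_k$. Item $k$ is observed when $W_k=1$. The *design* is the distribution of $W\in\{0,1\}^K$. Write
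$$\pi_k=P(W_k=1),\qquad \pi_{kk'}=P(W_k=W_{k'}=1),\qquad \sigma_{kk'}=\pi_{kk'}-\pi_k\pi_{k'},\qquad v_{kk'}=\frac{\sigma_{kk'}}{\pi_k\pi_{k'}}.$$
The Horvitz–Thompson estimator $\hat\tau=K^{-1}\sum_kW_kY_k/\pi_k$ has variance $Y'VY/K^2$, where $V=(v_{kk'})$.

In a two-arm experiment with $N$ units and treatments $D_i$, the items are the pairs $(i,d)$. Setting $W_{(i,d)}=1\{D_i=d\}$, $Y_{(i,1)}=2Y_i(1)$ and $Y_{(i,0)}=-2Y_i(0)$ makes $\tau$ the average treatment effect. Exposure contrasts under interference are encoded in the same way.

**The known-design variance estimator.** The researcher partitions the items into $G\ge2$ clusters of sizes $K_g$. Let $t_{kk'}=1$ if $k$ and $k'$ share a cluster and $t_{kk'}=-1/(G-1)$ otherwise. The matrix $T=(t_{kk'})$ is positive semidefinite. Let $h=\sum_g(K_g/K)^2$. Our benchmark is
$$\widehat V=\frac1{K^2}\sum_{\pi_{kk'}>0}(v_{kk'}+t_{kk'})\frac{W_kW_{k'}}{\pi_{kk'}}Y_kY_{k'}+\frac1{K^2}\sum_{\pi_{kk'}=0}(1-t_{kk'})\frac{W_k}{\pi_k}Y_k^2,\tag{1}$$
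where sums run over ordered pairs. This is the estimator in Section 6.2 of Klosin and Roth, who show that $E[\widehat V]\ge\operatorname{Var}(\hat\tau)$.

Their *joint unobservability graph* links $k$ and $k'$ when $\pi_{kk'}=0$. If the clusters are its connected components, the second sum vanishes and (1) is the CC estimator. We also allow $T=0$, with $h=0$, which gives the Aronow–Samii estimator.

**Placebo assignments.** The researcher does not know the design. She observes $W$, the attributes with $W_k=1$, and placebo assignments $W^1,\dots,W^B$. The vectors $W,W^1,\dots,W^B$ are independent and identically distributed. No outcomes are observed under the placebo assignments.

**Example 1 (Simulated mechanism).** Students are matched to schools by a lottery-based algorithm, as in Abdulkadiroğlu et al. (2017). Each rerun gives one placebo assignment, so $B$ is a computing budget.

**Example 2 (Recurring natural experiment).** Treatment is rain on a given date. If weather on that date is independent and identically distributed across years, each other year gives one placebo assignment. Now $B$ is limited by the historical record.

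**Assumption 1 (Bounded outcomes and overlap).** For some $p\in(0,1/2)$ and all $k$, $|Y_k|\le1$ and $p\le\pi_k\le1-p$.

**Assumption 2 (Effective sample size).** For some $s\in(0,1]$:

(i) $\|V\|_{op}\le Ks$.

(ii) $E\big[\big(K^{-1}\sum_ka_k(W_k/\pi_k-1)\big)^4\big]\le s^2$ for all $a\in[-1,1]^K$.

**Assumption 3 (Pairwise overlap).** For some $q>0$, every $\pi_{kk'}$ is either zero or at least $q$.

Assumption 2(i) implies $\operatorname{Var}(\hat\tau)\le s$. It is the operator-norm condition under which Klosin and Roth show consistency, and their asymptotics take the variance to be of the order $\|V\|_{op}/K$. Part (ii) limits how much of the variance can come from very rare assignments.

If $W$ has a dependency graph of maximum degree $d$, both parts hold with $s$ of order $(d+1)/K$. The graph need not be known. In a completely randomized experiment on $G$ equal clusters, $s$ and $h$ are both of order $1/G$. Rerandomization with acceptance probability bounded below changes $s$ by at most a constant factor, provided overlap is preserved. The estimators in Sections 3 and 4 do not use $s$ or $q$.

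We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $p$ and $q$.

## 3 Proposed variance estimator and its properties

Suppose $B\ge10$. Split the draws into five batches of size $n=\lfloor B/5\rfloor$, and fix an integer $1\le m\le\sqrt n$. For a count $X\in\{0,\dots,n\}$, define
$$\hat u(X)=\binom{n-X}{m}\Big/\binom nm,\qquad \hat g(X)=\sum_{j=0}^{m-1}\binom{n-X}{j}\Big/\binom nj .$$
If $X\sim\mathrm{Bin}(n,z)$, these have means
$$u(z)=(1-z)^m,\qquad g(z)=\sum_{j=0}^{m-1}(1-z)^j=\frac{1-u(z)}{z}.$$
Thus $\hat u$ stands in for $1\{z=0\}$ and $\hat g$ stands in for $1/z$.

Let $X^{(i)}_k$ count the draws in batch $i$ that contain item $k$, and let $X^{(i)}_{kk'}$ count those containing both $k$ and $k'$. Let $\hat\sigma_{kk'}$ be the sample covariance in batch 3, with denominator $n-1$. Set
$$\hat v_{kk'}=\hat g(X^{(1)}_k)\,\hat g(X^{(2)}_{k'})\,\hat\sigma_{kk'}.$$
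Our estimator is
$$\widehat V_B=\frac1{K^2}\sum_{k,k'}\Big[(\hat v_{kk'}+t_{kk'})\,\hat g(X^{(4)}_{kk'})\,W_kW_{k'}Y_kY_{k'}-(1-t_{kk'})\,\hat v_{kk'}\,\hat u(X^{(4)}_{kk'})\,\hat g(X^{(5)}_k)\,W_kY_k^2\Big].\tag{2}$$
The second term mimics the second sum in (1) because $v_{kk'}=-1$ whenever $\pi_{kk'}=0$. The researcher need not know which pairs these are.

**Proposition 3.1.** *Suppose Assumptions 1–3 hold and $m=\lfloor\sqrt n\rfloor$. Then, for every realization of $W$,*
$$E\big[(\widehat V_B-\widehat V)^2\mid W\big]^{1/2}\lesssim\frac{s+h}{\sqrt B}.$$

The constant does not depend on $K$. When $h=O(s)$, any sequence $B\to\infty$, however slow, gives $\widehat V_B=\widehat V+o_p(s)$.

The intuition has two parts. First, apart from the small term in $T$, every summand in (2) contains the factor $\hat\sigma_{kk'}$, which is exactly unbiased. An independent pair therefore contributes no bias, however poorly its inverse probabilities are estimated.

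Second, Assumption 2(i) implies that $\pi_{kk'}$ is close to $\pi_k\pi_{k'}$ for most pairs. A smooth function of $\pi_k\pi_{k'}$ is a mixture of products of a function of $k$ and a function of $k'$. The leading part of the error in the double sum is then a mixture of products of two single sums, each of order $\sqrt s$.

The rate in Proposition 3.1 is optimal, even when the marginal probabilities and the components are known.

**Proposition 3.2.** *There is a constant $c>0$ with the following property. For every $B\ge1$ and every sufficiently large even $N$, there are an outcome vector and two two-arm designs on $N$ units such that:*

1. *both designs satisfy Assumptions 1–3 with $\pi_k=1/2$, $q=1/8$ and $s=O(1/N)$, and their components are the units;*
2. *every statistic differs from the CC estimator by at least $c/(N\sqrt B)$ with probability at least $1/3$ under one of the two designs.*

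## 4 Point estimation and confidence intervals

The point estimate is harder because a bias in the weights is not multiplied by a covariance. It must itself be small relative to $\sqrt s$.

Let $M=B+1$, and let $X_k$ count all the placebo draws that contain item $k$. For a function $F$ on $\{0,\dots,j\}$, write $E_zF$ for its mean under $\mathrm{Bin}(j,z)$. Let $I=[p,1-p]$. Given $F$ on $\{0,\dots,M\}$ with $F(0)=1$, define
$$\hat\tau_F=\frac1K\sum_kW_kY_k\,\frac{M\,\{1-F(X_k+1)\}}{X_k+1}.$$

**Lemma 4.1.** *Under Assumptions 1 and 2(i),*
$$E[\hat\tau_F]=\frac1K\sum_k(1-E_{\pi_k}F)\,Y_k,\qquad \operatorname{Var}(\hat\tau_F-\hat\tau)\lesssim s\Big(\frac1M+M\max_{z\in I}E_zF^2\Big).$$

Dependence enters the lemma only through $s$, so the choice of $F$ is a problem about a single binomial count. Consider the convex program
$$b_j=\min\Big\{\max_{z\in I}|E_zF|\;:\;F:\{0,\dots,j\}\to\mathbb R,\ F(0)=1,\ \max_{z\in I}E_zF^2\le1\Big\},\tag{3}$$
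and let $F_j$ be a solution.

**Lemma 4.2.** *The limit $\beta(p)=\lim_{j\to\infty}j^{-1}\log(1/b_j)$ exists, and $b_j\ge e^{-\beta(p)j}$ for all $j$. Moreover,*
$$2p\le\log\frac1{1-2p}\le\beta(p)\le\operatorname{arccosh}\frac1{1-2p},\qquad\text{and}\qquad\beta(p)\le\frac{7p}{1-2p}\ \text{ if }p\le\tfrac14 .$$

Functions on separate sets of draws can be combined. For $F$ on $\{0,\dots,j\}$ and $F'$ on $\{0,\dots,j'\}$, let
$$(F\otimes F')(i)=E[F(X)F'(X')\mid X+X'=i],$$
where $X\sim\mathrm{Bin}(j,z)$ and $X'\sim\mathrm{Bin}(j',z)$ are independent. The conditional law is hypergeometric, so the definition does not involve $z$. We have $(F\otimes F')(0)=F(0)F'(0)$ and, using Jensen's inequality,
$$E_z(F\otimes F')=E_zF\cdot E_zF',\qquad E_z(F\otimes F')^2\le E_zF^2\cdot E_zF'^2.\tag{4}$$

Let $Z_\ell$ be the indicator of zero on $\{0,\dots,\ell\}$. Our point estimator $\hat\tau_B$ is $\hat\tau_F$ with $F=F_{M-\ell}\otimes Z_\ell$ and $\ell=\lceil\sqrt M\rceil$. The only feature of the design that it uses is $p$. Its bias is at most $\bar b=b_{M-\ell}$.

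**Proposition 4.1.** *Fix $p$ and let $s\to0$.*

1. *(Above the threshold.) If $\liminf B/\log(1/s)>1/(2\beta(p))$, then $E[(\hat\tau_B-\hat\tau)^2]=o(s)$, uniformly over designs and outcomes satisfying Assumptions 1 and 2(i).*

2. *(Below the threshold.) Consider the two-arm experiments in which $N$ units are treated independently, with unknown probabilities in $I$ and $|Y_k|\le1$. These satisfy Assumptions 1–3 with $s=2/(p^2N)$. If $\limsup B/\log(1/s)<1/(2\beta(p))$, there is an $\eta>0$ such that every sequence of estimators $\tilde\tau$ has*
$$\liminf_{N\to\infty}\ \sup P\big(|\tilde\tau-\tau|\ge s^{1/2-\eta}\big)\ge\tfrac12 ,$$
*where the supremum is over this class. Every confidence interval with coverage at least $1-\alpha-o(1)$ uniformly over the class has $\liminf_N\sup P(\text{length}\ge s^{1/2-\eta})\ge1-2\alpha$.*

Part 2 covers all procedures, including nonlinear and randomized ones. Outside an $o(\log(1/s))$ window around $B^*$, there is no intermediate regime in which the rate $\sqrt s$ is attainable but equivalence with Horvitz–Thompson is not.

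Let $c_\alpha$ be the $1-\alpha/2$ standard normal quantile, and define
$$CI_B=\hat\tau_B\pm\Big(c_\alpha\sqrt{\max(\widehat V_B,0)}+\bar b\Big).$$

**Corollary 4.1.** *Suppose Assumptions 1–3 hold with $p,q$ fixed, $s\to0$, $h=O(s)$, $B\to\infty$ and $m=\lfloor\sqrt n\rfloor$.*

1. *If $\liminf B/\log(1/s)>1/(2\beta(p))$, the endpoints of $CI_B$ are within $o_p(\sqrt s)$ of those of $\hat\tau\pm c_\alpha\sqrt{\max(\widehat V,0)}$.*

2. *Suppose that $\liminf\operatorname{Var}(\hat\tau)/s>0$, that $(\hat\tau-\tau)/\sqrt{\operatorname{Var}(\hat\tau)}$ is asymptotically standard normal, and that $\widehat V\ge\operatorname{Var}(\hat\tau)-o_p(s)$. Then $\liminf P(\tau\in CI_B)\ge1-\alpha$.*

The conditions in part 2 are the usual justification for the known-design interval. Proposition 5.1 of Klosin and Roth gives sufficient conditions for the last of them for the CC estimator. Since $CI_B$ includes the bias bound $\bar b$, its coverage does not require $B$ to exceed the threshold.

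## 5 Comparison to other estimators

The standard approach, due to Fattorini (2006), substitutes $(X_k+1)/M$ for $\pi_k$ and treats $\pi_{kk'}$ in the same way.

**The plug-in point estimator.** This is $\hat\tau_F$ with $F=Z_M$. Its worst-case bias is $(1-p)^M$, so its exponent is $\log(1/(1-p))$. By Lemma 4.2, this is less than $\beta(p)/2$. The plug-in estimator therefore needs more than twice the optimal number of draws.

**The plug-in variance estimator.** Suppose $N$ units are treated independently with probability $p$, with $Y_{(i,1)}=1$, $Y_{(i,0)}=0$ and units as clusters. For the treated items of two distinct units, $v_{kk'}=0$. The plug-in version of $v_{kk'}W_kW_{k'}/\pi_{kk'}$ instead has mean
$$\{1-(1-p)^M\}^2-\{1-(1-p^2)^M\}=(1-p)^M\{(1+p)^M+(1-p)^M-2\}.$$
This is positive for $M\ge2$ and is asymptotic to $(1-p^2)^M$. There are $N(N-1)$ such pairs, and the remaining terms contribute $O(1/N)$ to the mean of the estimator. That mean is therefore of the correct order only if $B\ge(1-o(1))\log N/\log(1/(1-p^2))$, or about $p^{-2}\log N$. The estimator (2) needs only $B\to\infty$.

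## 6 Extensions

### 6.1 Pairs that are rarely observed together

Assumption 3 is doubtful in Example 2. Two nearby counties can have different weather, but may almost never do so. The benchmark (1) then involves very large weights. The weights in (2) satisfy $\hat g\le m$, and its second term compensates for what this truncation omits.

**Proposition 6.1.** *Suppose Assumptions 1 and 2(i) hold and $1\le m\le\sqrt n$. With constants depending only on $p$,*
$$E[\widehat V_B]=\operatorname{Var}(\hat\tau)+\frac{Y'TY}{K^2}+\frac1{2K^2}\sum_{\pi_{kk'}<p^2/2}(1-t_{kk'})(1-\pi_{kk'})^m(Y_k+Y_{k'})^2+O\Big(\frac{s+h}m\Big).$$
*The second and third terms are nonnegative and $O(s+h)$. If Assumption 2(ii) also holds and*
$$\operatorname{Var}\big((W-\pi)'A(W-\pi)\big)\le K^2s^2\|A\|_F^2\quad\text{for all real matrices }A,\tag{5}$$
*then*
$$\operatorname{Var}(\widehat V_B)^{1/2}\lesssim(s+h)\big\{m^{3/2}B^{-1/2}+m(s+h)^{1/4}\big\}.$$

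Condition (5) holds with $s$ of order $(d+1)/K$ under a dependency graph of degree $d$. The reason is that each pair of indices has a nonzero fourth cumulant with only $O((d+1)^2)$ other pairs.

Under the conditions of the proposition, let $h=O(s)$ and take $m\to\infty$ with $m^3=o(B)$ and $m^4s\to0$. Then $\widehat V_B\ge\operatorname{Var}(\hat\tau)-o_p(s)$. Part 2 of Corollary 4.1 then holds without Assumption 3 and without any condition on $\widehat V$.

### 6.2 Learning the connected components

So far the clusters have been supplied by the researcher. They can also be learned. Under Assumption 3, if $B\ge3q^{-1}\log K$, every pair with $\pi_{kk'}>0$ appears together in some draw with probability at least $1-K^2e^{-qB}\ge1-1/K$. On this event, the pairs that never appear together are exactly the edges of the joint unobservability graph. If that graph has at least two components, using them as clusters in (2) reproduces the CC estimator up to $O_p((s+h)/\sqrt B)$, under the assumptions of Proposition 3.1.

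### 6.3 Weighted average effects

In a two-arm experiment, let $F$ be the indicator of $\{0,M\}$. This discards units whose treatment is the same in all $M$ assignments. By Lemma 4.1, $\hat\tau_F$ is unbiased for
$$\tau_w=\frac1N\sum_iw_i\{Y_i(1)-Y_i(0)\},\qquad w_i=1-P(D_i=1)^M-P(D_i=0)^M,$$
and $\hat\tau_F-\tau_w=\hat\tau-\tau+O_p(\sqrt{s/B})$. The weights are positive and within $2(1-p)^M$ of one.

Under the conditions of part 2 of Corollary 4.1, the Wald interval based on $\hat\tau_F$ and $\widehat V_B$ is therefore asymptotically valid for $\tau_w$ for any $B\to\infty$. It has the known-design length to first order. The logarithm in $B^*$ is the cost of requiring exactly equal weights.

## 7 Conclusion

Under bounded outcomes, overlap and a moment condition, independent placebo assignments can replace knowledge of the design. The number needed for the variance estimator depends on the desired accuracy and on overlap, but not on the population size. The number needed for the point estimate is logarithmic in the effective sample size, with a sharp constant.

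Several questions remain. We have not optimized the constants in Propositions 3.1 and 6.1, which may be large when exposures are rare, and we have not studied finite-sample performance numerically. We have no closed form for $\beta(p)$. Finally, historical assignments may be serially dependent or may drift over time, and our results allow for neither.

## Appendix A: Two lemmas

Neither lemma uses Assumption 3. Fix $q\le p^2/2$. When Assumption 3 is imposed, this restriction is without loss of generality.

Let $\Sigma=(\sigma_{kk'})$ and $\hat\Sigma=(\hat\sigma_{kk'})$, and let $\circ$ denote the entrywise product. Call a vector in $\mathbb C^K$ *bounded* if its entries have modulus at most one. Assumption 2(i) gives $\|\Sigma\|_{op}\le Ks$, and hence $\Sigma^2\preceq Ks\,\Sigma$. For bounded $x,y$, it follows that
$$\Big|\sum_{k,k'}x_ky_{k'}\sigma_{kk'}\Big|\le K^2s,\qquad\sum_{k'}\sigma_{kk'}^2\le Ks,\qquad\sum_{k,k'}\sigma_{kk'}^2\le K^2s.\tag{6}$$

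For a function $\phi$ that is bounded on $[0,1]$ and twice continuously differentiable on $[q,1]$, let
$$\|\phi\|=\sup_{[0,1]}|\phi|+\sup_{[q,1]}|\phi'|+\sup_{[q,1]}|\phi''|.$$
No continuity is required on $[0,q)$. Note that $\|\phi\psi\|\le2\|\phi\|\|\psi\|$. For a random $K\times K$ matrix $A$, define
$$\mathcal N(A)=\sup\Big\|\frac1{K^2}\sum_{k,k'}x_ky_{k'}\,\phi(\pi_{kk'})\,A_{kk'}\Big\|_{L^2},$$
where the supremum is over nonrandom bounded $x,y$ and $\|\phi\|\le1$.

The function $\mathcal N$ satisfies the triangle inequality. Scaling the rows, or the columns, by constants of modulus at most $c$ multiplies it by at most $c$. Multiplying the entries by $\psi(\pi_{kk'})$ multiplies it by at most $2\|\psi\|$. By conditioning, the bound $\mathcal N(A)$ also applies to random bounded $x,y$ that are independent of $A$.

**Lemma A.1.** *Under Assumptions 1 and 2(i):*

(a) $\mathcal N(\Sigma)\lesssim s$.

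(b) *If Assumption 2(ii) also holds, then* $\mathcal N(\hat\Sigma-\Sigma)\lesssim s/\sqrt n$.

(c) $\mathcal N(T)\le3h$, *and* $\mathcal N(T\circ A)\le3\mathcal N(A)$ *for every* $A$.

*Proof.* Suppose $|\psi|\le1$ and $|\psi'|\le1$ on $[p^2,1]$. The function $w\mapsto\psi(e^w)$ is 1-Lipschitz on $[2\log p,0]$, and so is its even periodic extension. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients satisfy $\sum_l|c_l|\lesssim1$. Thus, for real frequencies $\omega_l$,
$$\psi(\pi_k\pi_{k'})=\sum_lc_l\,\pi_k^{\mathrm i\omega_l}\,\pi_{k'}^{\mathrm i\omega_l}.\tag{7}$$

Let $\|\phi\|\le1$. Then (7) applies to both $\phi$ and $\phi'$, and
$$\phi(\pi_{kk'})=\phi(\pi_k\pi_{k'})+\phi'(\pi_k\pi_{k'})\,\sigma_{kk'}+O(\sigma_{kk'}^2).\tag{8}$$
If $\pi_{kk'}\ge q$, this is Taylor's theorem. Otherwise it holds because $|\sigma_{kk'}|\ge p^2/2$ and all terms are bounded.

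(a) By (8), $\phi(\pi_{kk'})\sigma_{kk'}=\phi(\pi_k\pi_{k'})\sigma_{kk'}+O(\sigma_{kk'}^2)$. Apply (7), absorb the factors $\pi_k^{\mathrm i\omega_l}$ into $x$ and $y$, and use (6).

(b) The matrix $\hat\Sigma$ is a U-statistic of order two with kernel $dd'/2$, where $d$ is the difference of two independent draws. A U-statistic of order $j$ has variance at most $j/n$ times that of its kernel (Hoeffding, 1948). It therefore suffices to show that
$$\Big\|\sum_{k,k'}(x_kd_k)(y_{k'}d_{k'})\,\phi(\pi_{kk'})\Big\|_{L^2}\lesssim K^2s.$$
Insert (8). The vectors $(x_kd_k)$ and $(y_kd_k)$ are bounded, so by (6) and (7) the second and third terms contribute $O(K^2s)$ for every value of $d$. The first term contributes
$$\sum_lc_l\Big(\sum_kx_k\pi_k^{\mathrm i\omega_l}d_k\Big)\Big(\sum_{k'}y_{k'}\pi_{k'}^{\mathrm i\omega_l}d_{k'}\Big).$$
Assumption 2(ii), applied to real and imaginary parts and to each of the two draws, bounds the $L^4$ norm of each inner sum by $4K\sqrt s$. Cauchy–Schwarz gives the claim.

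(c) The case $T=0$ is trivial. Otherwise $h\ge1/G$, so $\sum_{k,k'}|t_{kk'}|\le K^2h+K^2/(G-1)\le3K^2h$. For the second claim, give each cluster an independent random sign, and let $\varepsilon_k$ be the sign of the cluster containing $k$. Then
$$t_{kk'}=\frac G{G-1}E[\varepsilon_k\varepsilon_{k'}]-\frac1{G-1}.$$
Absorb the signs into $x$ and $y$, and note that $(G+1)/(G-1)\le3$. ∎

On the complex $q/2$-neighborhood of $[q,1]$ we have $|1-z|\le1-q/2$ and $|z|\ge q/2$. Hence $|u|$ and $|g|$ are at most $2/q$ there. Cauchy's estimates give
$$\|g\,1_{[q,1]}\|\lesssim1,\qquad\|u\,1_{[q,1]}\|+\|(g-1/z)\,1_{[q,1]}\|\lesssim e^{-qm/2}.\tag{9}$$

**Lemma A.2.** *Suppose Assumption 1 holds and $m\le\sqrt n$. Let $(\hat f,f)$ be $(\hat u,u)$ or $(\hat g,g)$. Let $X_k$ and $X_{kk'}$ be the counts in a batch of $n$ draws that is independent of $A$. Let $\Delta$ be the matrix with entries*
$$\hat f(X_k)-f(\pi_k),\quad\text{or}\quad\hat f(X_{k'})-f(\pi_{k'}),\quad\text{or}\quad\{\hat f(X_{kk'})-f(\pi_{kk'})\}1\{\pi_{kk'}\ge q\}.$$
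*Then $\mathcal N(A\circ\Delta)\lesssim\mathcal N(A)/\sqrt n$.*

*Proof.* Let $f_j=f^{(j)}/j!$. For $I_1,\dots,I_n\in\{0,1\}$ and any $z$,
$$\hat f\Big(\sum_rI_r\Big)-f(z)=\sum_{j=1}^mf_j(z)\binom nj^{-1}\sum_{|J|=j}\ \prod_{r\in J}(I_r-z).\tag{10}$$
To see this, note that both sides are functions of $\sum_rI_r$. When the $I_r$ are independent Bernoulli($z'$), both have mean $f(z')-f(z)$, for every $z'$. Completeness of the binomial family gives (10).

Consider the third choice of $\Delta$. Apply (10) with $I_r=W^r_kW^r_{k'}$ and $z=\pi_{kk'}$. The sum in the definition of $\mathcal N(A\circ\Delta)$ becomes $\sum_{j}\binom nj^{-1}\sum_{|J|=j}S_J$, where
$$S_J=\frac1{K^2}\sum_{\pi_{kk'}\ge q}x_ky_{k'}\,\phi(\pi_{kk'})f_j(\pi_{kk'})\,A_{kk'}\prod_{r\in J}(W^r_kW^r_{k'}-\pi_{kk'}).$$
For each $r\in J$, $S_J$ has mean zero given $A$ and all draws other than $r$. The $S_J$ are therefore orthogonal.

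Expand the product into $2^j$ terms of the form
$$\Big(\prod_{r\in J'}W^r_k\Big)\Big(\prod_{r\in J'}W^r_{k'}\Big)(-\pi_{kk'})^{j-|J'|},\qquad J'\subseteq J.$$
The first two factors are independent of $A$ and can be absorbed into $x$ and $y$. Cauchy's estimates give $\|f_j1_{[q,1]}\|\lesssim(4/q)^j$, and $\|z^i\|\le1+j^2$ for $i\le j$. Hence $\|S_J\|_{L^2}\le L^j\mathcal N(A)$ for a constant $L$ depending only on $q$. By orthogonality,
$$\mathcal N(A\circ\Delta)^2\le\mathcal N(A)^2\sum_{j=1}^mL^{2j}\binom nj^{-1}\le\mathcal N(A)^2\sum_{1\le j\le\sqrt n}\Big(\frac{jL^2}n\Big)^j.$$
The first term of the last sum is $L^2/n$, and the $j$th is at most $(L^2/\sqrt n)^j$. The sum is thus $O(1/n)$ when $\sqrt n\ge2L^2$. For smaller $n$ it is bounded by a constant, which gives the same conclusion.

For the first two choices of $\Delta$, the factor $f_j(\pi_k)\prod_{r\in J}(W^r_k-\pi_k)$ depends on one index and has modulus $O((4/q)^j)$. It can be absorbed into $x$ or $y$, and the same argument applies. ∎

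## Appendix B: Proofs

**Proof of Proposition 3.1.** Let $\hat v=(\hat v_{kk'})$ and $\tilde v=E[\hat v]$, so that
$$\tilde v_{kk'}=g(\pi_k)g(\pi_{k'})\sigma_{kk'}=\{1-u(\pi_k)\}\{1-u(\pi_{k'})\}\,v_{kk'}.$$
By Lemma A.1, $\mathcal N(\hat\Sigma)\lesssim s$. Apply Lemma A.2 to batch 1 with $A=\hat\Sigma$, and then to batch 2 with $A_{kk'}=\hat g(X^{(1)}_k)\hat\sigma_{kk'}$. Together with Lemma A.1, this gives, for any $m\le\sqrt n$,
$$\mathcal N(\hat v)\lesssim s,\qquad\mathcal N(\hat v-\tilde v)\lesssim s/\sqrt n,\qquad\mathcal N(\tilde v-V)\lesssim s\,e^{-pm}.\tag{11}$$
For $m=\lfloor\sqrt n\rfloor$, the exponential factors in (9) and (11) are $O(n^{-1/2})$. We now condition on $W$, which is independent of the batches.

In the first term of (2), take $x_k=y_k=W_kY_k$. Since $W_kW_{k'}=0$ when $\pi_{kk'}=0$, Assumption 3 lets us restrict the sum to $\pi_{kk'}\ge q$. We make three replacements in turn:

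1. Replace $\hat g(X^{(4)}_{kk'})$ by $g(\pi_{kk'})$, using Lemma A.2 with $A=\hat v+T$.
2. Replace $g(\pi_{kk'})$ by $1/\pi_{kk'}$, using (9).
3. Replace $\hat v$ by $V$, using (11).

Each changes the sum by $O((s+h)/\sqrt n)$ in $L^2$. The result is the first sum in (1).

In the second term of (2), take $x_k=W_kY_k^2$, $y_k=1$ and $A_{kk'}=(1-t_{kk'})\hat v_{kk'}$. Lemma A.1(c) gives $\mathcal N(A)\lesssim s$. When $\pi_{kk'}=0$ we have $\hat u(X^{(4)}_{kk'})=1=u(\pi_{kk'})$. By Assumption 3, Lemma A.2 and (9), the matrix with entries
$$A_{kk'}\big[\hat u(X^{(4)}_{kk'})-1\{\pi_{kk'}=0\}\big]$$
therefore has $\mathcal N\lesssim s/\sqrt n$. In particular, the matrix with entries $A_{kk'}\hat u(X^{(4)}_{kk'})$ has $\mathcal N\lesssim s$, and it is independent of batch 5.

Lemma A.2 now lets us replace $\hat g(X^{(5)}_k)$ by $g(\pi_k)$, and (9) lets us replace this by $1/\pi_k$. We then replace $\hat u(X^{(4)}_{kk'})$ by $1\{\pi_{kk'}=0\}$, and $\hat v$ by $V$. Each step costs $O(s/\sqrt n)$. Since $v_{kk'}=-1$ when $\pi_{kk'}=0$, the result is the second sum in (1). Finally, $n\ge B/10$. ∎

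**Proof of Proposition 3.2.** Arrange the units in $N/2$ pairs. Under design $\mu_\gamma$, with probability $\gamma$ each pair is assigned by a single fair coin, independently across pairs. Otherwise all units are assigned by independent fair coins. Take $\gamma\in\{1/2,\ 1/2-1/(8\sqrt B)\}$, with $Y_{(i,1)}=1$ and $Y_{(i,0)}=0$.

Joint probabilities for distinct units equal $(1\pm\gamma)/4$ within a pair and $1/4$ across pairs. In either regime, a centered linear statistic is a sum of independent, bounded, mean-zero terms. This gives part 1.

Let $Q$ be the number of pairs in which both units are treated. The CC estimator depends on $\gamma$ only through the term
$$\frac{8Q}{K^2}\cdot\frac{\gamma-1/(N-1)}{1+\gamma}.$$
The second factor has derivative at least $4/9$ in $\gamma$. For large $N$, $Q\ge N/10$ with probability at least $11/12$. On that event the two CC estimators differ by at least $2c/(N\sqrt B)$ for an absolute constant $c$, so no statistic is strictly within $c/(N\sqrt B)$ of both.

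The data depend on $\gamma$ only through $B+1$ Bernoulli($\gamma$) regime indicators. By Pinsker's inequality, the two laws are within $1/4$ in total variation. The two success probabilities therefore sum to at most $1+1/12+1/4=4/3$, so one of them is at most $2/3$. ∎

**Proof of Lemma 4.1.** Given $W_k+X_k=j$, we have $W_k=1$ with probability $j/M$. The weight on $Y_k$ thus has conditional mean $1-F(j)$. This includes $j=0$, because $F(0)=1$. The formula for the mean follows.

For the variance we use a tensorization argument in the spirit of Witsenhausen (1975). Write $W^0=W$ and $\hat\tau_F-\hat\tau=K^{-1}\sum_k\zeta_k$, where $\zeta_k$ is a function of $(W^0_k,\dots,W^B_k)$. Expand $\zeta_k$ in the orthonormal basis
$$\prod_{r\in J}\frac{W^r_k-\pi_k}{\sqrt{\pi_k(1-\pi_k)}},\qquad J\subseteq\{0,\dots,B\},$$
and let $c_J\in\mathbb R^K$ collect the coefficients. Let $R$ be the correlation matrix of $W$. Independence across draws gives
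$$\operatorname{Var}\Big(\sum_k\zeta_k\Big)=\sum_{J\ne\emptyset}c_J'\,R^{\circ|J|}\,c_J .$$
By the Schur product theorem,
$$\|R\|_{op}\mathrm{Id}-R^{\circ j}=(\|R\|_{op}\mathrm{Id}-R)\circ R^{\circ(j-1)}\succeq0.$$
The variance is therefore at most $\|R\|_{op}\sum_kE[\zeta_k^2]$, and $\|R\|_{op}\le Ks/p$.

It remains to bound $E[\zeta_k^2]$. We have
$$|\zeta_k|\le\Big|\frac M{X_k+1}-\frac1{\pi_k}\Big|+W_k\frac{M\,|F(X_k+1)|}{X_k+1}.$$
When $X_k\ge B\pi_k/2$, the first term is $\lesssim|(X_k+1)/M-\pi_k|$. The complementary event has probability at most $e^{-Bp/8}$, and on it the term is at most $M+1/p$. The first term thus has second moment $O(1/M)$. Conditioning on $W_k+X_k$ shows that the second has second moment at most $M\,E_{\pi_k}F^2$. ∎

**Proof of Lemma 4.2.** The feasible set in (3) is nonempty and compact, so the minimum is attained. For feasible $F$, $f(z)=E_zF$ is a polynomial of degree at most $j$ with $f(0)=1$. The extremal property of Chebyshev polynomials gives
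$$1\le\cosh\Big(j\operatorname{arccosh}\frac1{1-2p}\Big)\max_I|f|.$$
This shows that $b_j>0$ and yields the first upper bound on $\beta$.

By (4), $b_{j+j'}\le b_jb_{j'}$. Fekete's lemma then shows that $j^{-1}\log(1/b_j)$ converges to its supremum. The function $F(i)=(-1)^i$ is feasible and has $f(z)=(1-2z)^j$, which gives the lower bound.

Now let $p\le1/4$ and $F=F_j$. For complex $z$, Cauchy–Schwarz and $E_{2p}F^2\le1$ give
$$|f(z)|^2\le\Big(\frac{|z|^2}{2p}+\frac{|1-z|^2}{1-2p}\Big)^j=\Big(1+\frac{|z-2p|^2}{2p(1-2p)}\Big)^j.$$
Substitute $z=2p-p(w+1/w)/2$ and let $\varrho=2+\sqrt3$. The circle $|w|=1$ maps onto $[p,3p]\subseteq I$, and $w=\varrho$ maps to $0$. On the circle $|w|=\varrho^{3/2}$ we have $|z-2p|^2\le27p^2/2$. Hadamard's three-circle theorem gives
$$0=\log|f(0)|\le\frac13\log b_j+\frac23\cdot\frac{27\,pj}{8(1-2p)}.$$
Hence $\beta\le27p/\{4(1-2p)\}\le7p/(1-2p)$. ∎

**Proof of Proposition 4.1.**

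*(Part 1.)* By (4), $F=F_{M-\ell}\otimes Z_\ell$ satisfies $|E_zF|\le\bar b$ and $E_zF^2\le(1-p)^{\sqrt M}$ on $I$. Lemma 4.1 gives
$$|E[\hat\tau_B]-\tau|\le\bar b,\qquad\operatorname{Var}(\hat\tau_B-\hat\tau)\lesssim s/B.\tag{12}$$
By Lemma 4.2, $\bar b^2=\exp\{-2\beta B(1+o(1))\}$. This is $o(s)$ under the stated condition, which also forces $B\to\infty$.

*(Part 2.)* In this class $\|V\|_{op}\le2/p$. The statistic in Assumption 2(ii) is an average of $N$ independent mean-zero variables bounded by $1/p$. Assumptions 2 and 3 follow, with $q=p^2$.

Let $\epsilon=N^{-1/2}/\log N$ and define
$$\delta=\inf_{F(0)=1}\Big\{\max_{z\in I}|E_zF|+\epsilon\max_{z\in I}(E_zF^2)^{1/2}\Big\},$$
where $F$ ranges over functions on $\{0,\dots,M\}$.

*Step 1: $\delta\ge N^{-1/2+2\eta}$ for some $\eta>0$ and all large $N$.* Choose $\eta>0$ so that
$$\limsup\frac M{\log N}+\frac{5\eta}p<\frac1{2\beta}.$$
If the claim fails at a large $N$, some $F$ with $F(0)=1$ has $|E_zF|\le N^{-1/2+2\eta}$ and $E_zF^2\le N^{5\eta}$ on $I$. Let $\ell'=\lceil5\eta\log N/p\rceil$, so that $(1-p)^{\ell'}\le N^{-5\eta}$. By (4), $F\otimes Z_{\ell'}$ is feasible in (3) with objective at most $N^{-1/2}$. Lemma 4.2 then gives $\beta(M+\ell')\ge\frac12\log N$, contradicting the choice of $\eta$.

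*Step 2: Duality.* For a signed measure $\lambda$ on $I$, let
$$P_\lambda(j)=\int\binom Mjz^j(1-z)^{M-j}\,d\lambda(z).$$
Let $\nu$ range over probability measures on $I$, and $\lambda$ over signed measures with total variation $\|\lambda\|\le1$. These sets are convex and weak-* compact. Define
$$H(F;\nu,\lambda)=\sum_jF(j)P_\lambda(j)+\epsilon\Big(\sum_jF(j)^2P_\nu(j)\Big)^{1/2}.$$
This function is continuous, convex in $F$ and concave in $(\nu,\lambda)$, and $\delta=\inf_F\max_{\nu,\lambda}H$. For such a function on convex sets, one of them compact, the infimum and maximum can be exchanged (Sion, 1958). Hence there is a pair $(\nu,\lambda)$ with $H(F;\nu,\lambda)\ge\delta$ for every $F$ with $F(0)=1$.

Taking $F\equiv1$ gives $\lambda(I)\ge\delta-\epsilon$. Next take $F(j)=-cP_\lambda(j)/P_\nu(j)$ for $j\ge1$, divide by $c$, and let $c\to\infty$. This gives
$$\sum_{j\ge1}\frac{P_\lambda(j)^2}{P_\nu(j)}\le\epsilon^2.\tag{13}$$

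*Step 3: Two priors.* Let $\bar\nu=(\nu+|\lambda|/\|\lambda\|)/2$ and $\rho=\frac12\,d\lambda/d\bar\nu$, so that $|\rho|\le1$. Independently across units, draw the treatment probability $z_i$ from $\bar\nu$. Draw $Y_{(i,1)}\in\{-1,1\}$ with conditional mean $\rho(z_i)$ under the first prior and $-\rho(z_i)$ under the second. Set $Y_{(i,0)}=0$. Under the two priors,
$$\tau=\pm\lambda(I)/4+O_p(N^{-1/2}).\tag{14}$$

Give the researcher more information by revealing $Y_{(i,1)}$ whenever unit $i$ is treated in $j\ge1$ of the $M$ assignments. Given $j$ and the outcome, the set of those assignments is uniform under both priors. It therefore suffices to compare the laws of $j$ and the revealed outcome $y$.

The event $j=0$ has the same probability under both priors. For $j\ge1$, the probabilities are $P_\pm(j,y)=\frac12P_{\bar\nu}(j)\pm\frac y4P_\lambda(j)$. By (13),
$$\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\sum\frac{(P_+-P_-)^2}{P_++P_-}=\sum_{j\ge1}\frac{P_\lambda(j)^2}{2P_{\bar\nu}(j)}\le\epsilon^2.$$
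Units are independent under each prior. The two laws of the full data are therefore within $\sqrt N\epsilon=1/\log N$ in total variation.

*Step 4: Conclusion.* By Step 1 and (14), with probability tending to one, $\tau\ge s^{1/2-\eta}$ under the first prior and $\tau\le-s^{1/2-\eta}$ under the second. The probability that $\tilde\tau\le0$ under the first prior and the probability that $\tilde\tau>0$ under the second sum to $1-o(1)$. One prior therefore gives an error of at least $s^{1/2-\eta}$ with probability at least $1/2-o(1)$. Some fixed design and outcome vector in the class does the same.

Under the first prior, a uniformly valid interval contains a point at or above $s^{1/2-\eta}$ with probability at least $1-\alpha-o(1)$. By the total variation bound, it also contains a negative point with at least that probability. Both events occur with probability at least $1-2\alpha-o(1)$. ∎

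**Proof of Corollary 4.1.** Proposition 3.1 gives $\widehat V_B=\widehat V+o_p(s)$. The square roots of their positive parts therefore differ by $o_p(\sqrt s)$. By (12), $|\hat\tau_B-\hat\tau|\le\bar b+o_p(\sqrt s)$. Part 1 follows because $\bar b=o(\sqrt s)$ above the threshold.

For part 2, $\widehat V_B\ge\operatorname{Var}(\hat\tau)-o_p(s)$. Hence $CI_B$ covers $\tau$ whenever $|\hat\tau-\tau|\le c_\alpha\sqrt{\operatorname{Var}(\hat\tau)}-\xi$, for some $\xi=o_p(\sqrt s)$. This event has limiting probability $1-\alpha$. ∎

**Proof of Proposition 6.1.** Set $q=p^2/2$, and call a pair *rare* if $\pi_{kk'}<q$. A rare pair has $|\sigma_{kk'}|\ge p^2/2$, so by (6) there are $O(K^2s)$ of them. Together with $\sum|t_{kk'}|\le3K^2h$, this shows that the two nonnegative terms in the proposition are $O(s+h)$.

*The mean.* Since $zg(z)=1-u(z)$,
$$E[\widehat V_B]=\frac1{K^2}\sum_{k,k'}\Big[(\tilde v_{kk'}+t_{kk'})\{1-u(\pi_{kk'})\}Y_kY_{k'}-(1-t_{kk'})\,\tilde v_{kk'}\,u(\pi_{kk'})\{1-u(\pi_k)\}Y_k^2\Big].$$
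We have $\|u\|\lesssim1$. By parts (a) and (c) of Lemma A.1, replacing $\tilde v$ by $V$ and dropping the factor $1-u(\pi_k)$ changes this by $O(se^{-pm})$. What remains is
$$\frac{Y'(V+T)Y}{K^2}-\frac1{K^2}\sum_{k,k'}u(\pi_{kk'})\big[(v_{kk'}+t_{kk'})Y_kY_{k'}+(1-t_{kk'})v_{kk'}Y_k^2\big].$$

By (9) and Lemma A.1, pairs that are not rare contribute $O((s+h)e^{-qm/2})$ to the second term. For a rare pair, $v_{kk'}=-1+O(\pi_{kk'})$ and $\pi_{kk'}u(\pi_{kk'})\le1/m$. Its contribution, including the minus sign, is $K^{-2}$ times
$$u(\pi_{kk'})(1-t_{kk'})(Y_kY_{k'}+Y_k^2)+O(1/m).$$
Summing over rare pairs and symmetrizing in $(k,k')$ gives the formula.

*Variation given $W$.* By (11) and Lemma A.2, used as in the proof of Proposition 3.1, the part of (2) over pairs that are not rare has conditional standard deviation $O((s+h)/\sqrt n)$.

For a rare pair, the factors from different batches are independent. By (10), each $\hat g(X^{(i)}_k)$ has mean $O(1)$ and standard deviation $O(n^{-1/2})$, as does $\hat\sigma_{kk'}$. The factors $\hat g(X^{(4)}_{kk'})$ and $\hat u(X^{(4)}_{kk'})$ are U-statistics of order at most $m$ with kernels in $[0,m]$, so their variances are at most $m^3/n$. The rare pairs therefore contribute $O(s\,m^{3/2}/\sqrt n)$ in total.

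*Variation in $W$.* We can write $E[\widehat V_B\mid W]=K^{-2}(W'AW+a'W)$, where
$$A_{kk'}=Y_kY_{k'}(\tilde v_{kk'}+t_{kk'})\,g(\pi_{kk'}),\qquad a_k=-g(\pi_k)Y_k^2\sum_{k'}(1-t_{kk'})\,\tilde v_{kk'}\,u(\pi_{kk'}).$$
With $e=W-\pi$ and $w=2A\pi+a$, this is $K^{-2}(e'Ae+w'e)$ plus a constant.

Since $\|A\|_F^2\lesssim m^2K^2(s+h)$, condition (5) bounds the standard deviation of $K^{-2}e'Ae$ by $O(ms\sqrt{s+h})$.

For the linear part, Lemma A.1 and $\|g\|\lesssim m$ give $\|w\|_1\lesssim mK^2(s+h)$. Also, $\sum_{k'}|\sigma_{kk'}|\le K\sqrt s$ by (6), and $\sum_{k'}|t_{kk'}|\le3K\sqrt h$. Hence $\|w\|_\infty\lesssim mK\sqrt{s+h}$, and
$$\operatorname{Var}(K^{-2}w'e)\le K^{-4}\cdot Ks\,\|w\|_1\|w\|_\infty\lesssim m^2(s+h)^{5/2}.$$
Since $s+h\le2$, both parts have standard deviation $O(m(s+h)^{5/4})$. Adding the variation given $W$ completes the proof. ∎
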